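# Map Learning with Biased Movement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot exploring a graph sometimes takes an edge other than the one it intended. We call the probability of taking the intended edge its *reliability*. Polynomial-time map learning has been asserted for any reliability above 1/2, with no stated restriction on where the errors lead. We ask how reliable the robot must really be, and show that no reliability below 1 is enough. For every α < 1 there are bounded-degree graphs in which a robot of reliability α needs exponentially many moves to travel between two landmarks. This holds even if the robot knows the map, the error probabilities, and the label of each edge by which it arrives. It happens when no location is more than one step from a landmark. It also happens in graphs of maximum degree three, with errors arbitrarily close to uniform. When the degree and the distance to the nearest landmark are both fixed in advance, a high enough reliability does permit polynomial-time learning.

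## 1 Introduction

A *movement error* occurs when a robot that means to leave a location along one edge leaves along another. Errors are *biased* if some wrong edges are more likely than others. Basye and Dean [1989] study a robot that makes movement errors in a graph where only certain vertices, the *landmarks*, can be recognized. They assume that the intended edge is taken with probability α > 1/2, and they leave the remaining probability unspecified. Their main theorem states that routes between all landmarks can be learned in time polynomial in the size of the graph and exponential in r, the largest distance to a nearest landmark. The proof begins with a random walk. With biased errors, however, random commands need not produce a simple random walk. In this paper we ask how large α must be for some other strategy to work.

There is reason to expect that a constant such as 0.99 would do. A robot that knows how it entered a vertex can usually undo a bad move. By going back and forth it can also measure a bias and steer against it.

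We show that no constant works, even for a robot that is given the map. Our first construction has r = 1 and a degree that depends on α. Our second has degree three and bounded r, and its errors are an arbitrarily small perturbation of uniform ones. The perturbation raises the best possible travel time in an n-vertex graph from O(n²) to e^{Ω(n)}. Both constructions rest on a graph in which the robot cannot retrace its steps, because each attempt to check a move creates another unchecked move.

## 2 Spatial Modeling

We use the model of Basye and Dean. The world is a finite, connected, simple, undirected graph G with n vertices and maximum degree d. The edges at each vertex have distinct labels, so an edge has one label at each end. A path from a given vertex is specified by a sequence of labels.

Some vertices are landmarks and have unique names. Every vertex is within distance r of a landmark. The robot senses the set of labels at its current vertex, and the name of the vertex if it has one. To *learn the global connectivity* of G is to become able to supply a path between any two named landmarks.

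### 2.1 Modeling Uncertainty

A *movement function* gives the probability $K_v(c,a)$ that the robot leaves v by the edge labeled a when it commands label c. Its *reliability* is $\min_{v,c}K_v(c,c)$. The *uniform* movement function $K^\circ$ with parameter α takes the intended edge with probability α and divides the rest equally among the other edges. At a vertex of degree one the move is forced.

Basye and Dean consider two aids. With *reverse movement certainty*, the robot sees the *entry label*, which is the label at its new vertex of the edge just traversed. With a *guess*, it receives noisy evidence on whether it followed a path between landmarks correctly.

Our lower bounds allow more than both. An *informed robot* knows G, K and its starting vertex, has unlimited computing power, and sees every entry label. Whenever it is at a landmark, it is also told its entire past trajectory. By conditioning on its coin flips, we may assume that it is deterministic. Its strategy is defined, arbitrarily if need be, on all sequences of observations.

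A *trap family* is an infinite family of graphs of unbounded size, each with a movement function and landmarks A, B and B′, that has the following property for some κ > 0. Every informed robot starting at A has probability at most $e^{-\kappa n}$ of visiting B or B′ within $e^{\kappa n}$ moves.

## 3 Navigation and Map Learning

We begin with two general lemmas. We then construct the two trap families and draw the consequences for learning.

### 3.1 Lamps and Levels

Take a *base graph* whose labels are all distinct, and a finite set Λ of *lamps*. Each base edge either is *plain* or carries one lamp. Several edges may carry the same lamp. The *lamp graph* has vertices (x, λ), where x is a base vertex and $\lambda\in\{0,1\}^\Lambda$. A base edge xy, labeled a at x and b at y, gives rise to edges as follows.

- If it is plain, it joins (x, λ) to (y, λ), with the same labels.
- If it carries lamp f, it joins (x, λ) to (y, λ′) whenever λ and λ′ agree off f. The labels are (a, λ′(f)) at (x, λ) and (b, λ(f)) at (y, λ′).

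Thus the exit label *writes* a new value on the lamp, while the entry label *reads* the old value.

A movement function on the lamp graph is *lamp-blind* if the matrix $K_{(x,\lambda)}$, indexed by labels, does not depend on λ. It has *blur* ρ < 1 if, given any command and given that a particular lamp-carrying base edge is crossed, each bit is written with probability at most ρ. The *transcript* is the sequence of commands and entry labels.

**Lemma 1** *Let a robot start at a known vertex of a lamp graph whose movement function is lamp-blind with blur ρ. Condition on the transcript of its first t moves. Then its walk in the base graph is determined, the current values of the lamps are independent, and each lamp written so far takes either value with probability at most ρ. The transcript and the current value of a lamp determine all earlier values of that lamp.*

**Proof:** Each entry label identifies the base edge crossed. For the claims about current values, we use induction on t. The next command is a function of the transcript, and given the command, the exit label is independent of λ. Crossing a plain edge therefore reveals nothing about λ.

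Crossing an edge with lamp f reveals the old value of f, which is independent of the other lamps. It replaces that value by a bit whose distribution depends only on the command and the base edge. The entry label does not depend on the new bit, so the induction goes through.

Finally, every earlier value of a lamp was read when it was overwritten. ∎

In particular, a robot that has written U different lamps can name their values with probability at most $\rho^U$.

Our graphs will be divided into *levels*. A *trip* is the part of a trajectory between two consecutive visits to landmarks. We write H, H′ and H* for its initial, final and highest level, and put Δ = H′ − H.

**Lemma 2** *Consider a possibly infinite graph with levels 0, 1, 2, …. Suppose there are θ > 0 and C ≥ 1 such that, for every informed robot and every past, the next trip ends almost surely and satisfies*

$$\mathbb E\,e^{\theta H'}\le e^{\theta H}+C,\qquad \mathbb E\,e^{\theta H^*}\le C e^{\theta H}.$$

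*Then a robot starting from a landmark of level 0 reaches level L or higher within t moves with probability at most $C^2t^2e^{-\theta L}$.*

**Proof:** If $H_j$ is the level after j trips, then $\mathbb E\,e^{\theta H_j}\le 1+Cj$. By Markov's inequality, the next trip reaches level L with probability at most $C(1+Cj)e^{-\theta L}$. Sum over 0 ≤ j < t. ∎

For $t\le e^{\theta L/3}$ this probability is exponentially small in L. So we obtain a trap family if, for all large L, we can truncate the graph to Θ(L) vertices, change nothing below level L, and retain two landmarks at level L or higher.

### 3.2 Dense Landmarks

Fix α ∈ (1/2, 1), and put ε = 1 − α and ρ = 1 − ε/3. We build a region of depth R with an exit at every vertex. To use an exit above the bottom, the robot must name the values of all the lamps.

The integers R and D are chosen below. The lamps are $\Lambda=\{1,\dots,D\}\cup\{f_1,\dots,f_R\}$. A base vertex is a pair (j, z), where j ∈ {0, …, R} is its *depth*. Here z is a bit vector with one coordinate for each of 1, …, D and one for each $\mu\in\{0,1\}^\Lambda$. There are three kinds of base edge.

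- A *vertical* edge joins (j − 1, z) to (j, z) and carries lamp $f_j$.
- A *side* edge flips a coordinate i ∈ {1, …, D} of z and carries lamp i.
- A *password* edge flips a coordinate μ of z and is plain.

Take copies $S_0,S_1,\dots$ of the lamp graph. A vertex at depth j of $S_i$ has level max(i − j, 0). For each level add two *hubs*, numbered 0 and 1. The hubs are the only landmarks.

At each vertex (j, z, λ) with j < R, delete the password edge with μ = λ. Reuse its label for an *exit* edge to hub number $z_1$ of the same level. Join each vertex at depth R to both hubs of its level. We count these two edges as *downward*, along with the vertical edges that increase depth. Every vertex other than a hub now has exactly two downward edges and is adjacent to a hub.

The intended edge is always taken with probability α. At a hub of level i, an error leads to a uniformly random unintended neighbor at depth 0 of $S_i$. Elsewhere, an error takes each of the following forms with probability ε/3:

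1. a uniformly random unintended side edge;
2. a uniformly random unintended downward edge;
3. the intended base edge with the opposite bit written or, if the intended edge carries no lamp, an error of the second form.

These probabilities do not depend on λ. Given that the intended lamp-carrying base edge is crossed, the intended bit is written with probability between 1/2 and α/(α + ε/3) ≤ ρ. On an unintended base edge the written bit is uniform. Hence the blur is ρ.

Choose the constants in the following order. Take m with $21\rho^m/\varepsilon^2\le 1/4$, and set

$$p=\frac{\varepsilon}{2}\Big(\frac{\varepsilon}{7}\Big)^m,\qquad C_0=\frac{63}{\varepsilon^3}+1,\qquad R=\lceil 4C_0/p\rceil,\qquad T=(R+1)(3/\varepsilon)^{R+1}.$$

Then take D ≥ max(7, 2m) so large that $Tu\rho^u\le 1/4$ for all u > D/2.

**Lemma 3** *Every trip that starts at a level H > R satisfies $\mathbb E\,e^{\Delta/R}\le 1$.*

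**Proof:** The first move enters $S_{H+j}$ at some depth j, and j = 0 with probability at least ε. Tell the robot which vertex it has entered.

Consider the *free run* of its strategy from that vertex. In this run all password edges are intact, and the run ends with a downward move from depth R. The real trip agrees with the free run until it takes an exit edge. Errors never select exit edges, so this requires the robot to command the password μ = λ. Let $U_t$ be the number of different lamps written in the first t moves of the free run. Given the transcript of these moves, Lemma 1 bounds the probability of commanding the correct password next by $\rho^{U_t}$.

Every move is downward with probability at least ε/3, so the free run has expected length at most T. While $U_t\le D/2$, at least D of the 2D side labels belong to unwritten lamps. The next move then writes a new side lamp with probability at least

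$$\frac{\varepsilon}{3}\cdot\frac{D-1}{2D}\ge\frac{\varepsilon}{7}.$$

Hence, for any function g ≥ 0, summing over the moves of the free run gives

$$\mathbb E\sum_t g(U_t)\le\frac7\varepsilon\sum_{u\le D/2}g(u)+T\sup_{u>D/2}g(u).\tag{1}$$

Given any initial part of the transcript, the same bound holds for the remaining moves, with u at least the number of lamps already written.

*Gains are small.* A trip with Δ > 0 ends by an exit edge, after writing at least Δ different vertical lamps. Applying (1) with $g(u)=u\rho^u$, we get

$$\mathbb E\,\Delta^+\le\frac7\varepsilon\cdot\frac{\rho}{(1-\rho)^2}+\frac14\le C_0.$$

*A fall of R levels has probability at least p.* With probability at least $\varepsilon(\varepsilon/7)^m$, the robot enters at depth 0 and its next m moves write m different side lamps. Given such a transcript, (1) with $g(u)=\rho^u$ bounds the probability of taking an exit edge by

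$$\frac7\varepsilon\cdot\frac{\rho^m}{1-\rho}+\frac14\le\frac12.$$

If it takes no exit edge, it leaves from depth R, and Δ = −R.

Since |Δ| ≤ R, we have $e^{\Delta/R}\le 1+2\Delta^+/R-\frac12\mathbf 1[\Delta=-R]$. The right side has expectation at most $1+2C_0/R-p/2\le1$. ∎

**Theorem 1** *For every α ∈ (1/2, 1) there is a trap family of bounded degree with r = 1, in which every command succeeds with probability exactly α.*

**Proof:** Every trip ends almost surely and has H* ≤ H + R. Together with Lemma 3, this verifies the hypotheses of Lemma 2 with θ = 1/R and C = e².

Keep $S_0,\dots,S_{L+R}$ and the hubs of level at most L + R, with the same rules for movement. Nothing changes below level L. There are Θ(L) vertices, and the degree is bounded in terms of R and D. The graph is connected, because every other vertex is adjacent to a hub, side edges link the two hubs of a level, and vertical edges link consecutive levels. Let A be a hub of level 0, and let B and B′ be the hubs of level L. ∎

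### 3.3 Degree Three

At a vertex of degree three, a robot that knows a small bias can cancel it exactly by randomizing its commands. We therefore hide the bias. It will occur only at special vertices called *gates*. A *key* will conceal which gate the robot has reached, and a *lock* will limit the time it can spend measuring the bias there.

Fix α ∈ (1/2, 1) and η ∈ (0, 1). The constants of this subsection are chosen afresh. Put β = (1 − α)/2 and ρ = α/(α + β).

A *link* is a path of three edges whose outer edges are plain and whose middle edge carries a lamp of its own. The base graph is the following tree.

- Start with a complete binary tree of height h and replace every edge by a link. The $2^{h+1}-2$ lamps of these links are the *lock lamps*.
- Attach a new vertex o to the root by a plain edge.
- To one leaf w attach a chain of k links, ending at a vertex ℓ. The k lamps of the chain are the *key lamps*.

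The lamp graph has maximum degree three. It is connected, since a walk that crosses every base edge can write any desired values. The function $K^\circ$ is lamp-blind with blur ρ, and it gives each edge probability at least β under every command.

Take one copy of the lamp graph for each level H ∈ ℤ, all with the same labels. The landmarks are the vertices over ℓ. A *gate* is a vertex over o at which all lock lamps are 0. Its *key* is the sum of its key lamps modulo q.

We will choose q, nonzero integers $\varphi_0,\dots,\varphi_{q-1}$, and parameters $s_0,\dots,s_{q-1}$. Join each gate with key i at level H to its copy at level $H+\varphi_i$. Label this edge + at the former and − at the latter. Every gate now has three labels: +, − and its original label, which we call *out*. At a gate with key i, use the movement function $K_{s_i}$, where

$$K_s(c,a)=(1-s)K^\circ(c,a)+sJ(a),\qquad J(+)=\tfrac12,\quad J(-)=J(\mathit{out})=\tfrac14.$$

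Use $K^\circ$ everywhere else. Note that $K_s(c,a)\ge\beta$ for all s ∈ [0, 1].

Put $\nu=3\log_2(1/\beta)$ and

$$\sigma(m)=\sum_{u\ge m}(2u+4)^\nu\rho^u,\qquad \xi=\beta^{-(3h+3k+1)}\rho^{\,2^{h+1}-2}.$$

Then σ(m) → 0 as m → ∞, and for fixed k we have ξ → 0 as h → ∞. Fix m ≥ 1 with σ(m) ≤ 1/4, and put $p=\beta^{3m}/2$. We assume throughout that h ≥ m and ξ ≤ 1/4. It will be important that p depends only on α.

**Lemma 4** *The following hold for every strategy and all gate parameters in [0, 1], even if the robot is told its current vertex.*

*(a) From a gate, the robot reaches a landmark before being at a gate again with probability at least p.*

*(b) From a vertex over w, it reaches a gate before a landmark with probability at most σ(h) + ξ.*

**Proof:** From a known vertex that is not a gate, consider the free run of the strategy in the lamp graph without gate edges, stopped over ℓ. It agrees with the real run until the first arrival at a gate. Let U count the different lock lamps written. By Lemma 1, given the transcript, a visit to o finds all lock lamps equal to 0 with probability at most $\rho^U$.

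Suppose the robot is over o with $U=u<2^{h+1}-2$. Some unwritten lock lamp lies in the first $j=\lceil\log_2(u+2)\rceil$ generations of the binary tree. The robot walks straight across it with probability at least $\beta^{3j}\ge(2u+4)^{-\nu}$. So the expected number of visits to o with U = u is at most $(2u+4)^\nu$.

Similarly, from o the robot walks straight to ℓ with probability at least $\beta^{3h+3k+1}$. The reciprocal of this number bounds the expected total number of visits to o. It follows that, given any transcript with $U\ge u_0$, the probability of a later arrival at a gate is at most $\sigma(u_0)+\xi$.

For (a), with probability at least $\beta^{3m}$ the robot takes *out* and continues down a fixed branch until it has written m lock lamps. It then avoids the gates with probability at least 1 − σ(m) − ξ ≥ 1/2.

For (b), every walk from w to o writes at least h lock lamps, so only visits with U ≥ h contribute. ∎

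Let N be the number of moves made from gates during the remainder of a trip. By (a), whatever the past,

$$\Pr(N>j)\le(1-p)^j.\tag{2}$$

An *encounter* starts at a gate and ends at the first subsequent vertex over w. No key lamp is read or written during an encounter, so all the gates it visits have the same parameter s. Fix a rule π that maps the observations made during the encounter to commands. Let $F_\pi(s)$ be the expected number of moves along + minus the expected number along −. It does not depend on the level, and it depends on the key lamps only through s.

We will use only small values of s. The next two lemmas show that the robot cannot compensate for all of them, because it would then also compensate at s = 1, where its commands at gates are ignored.

**Lemma 5** *Let Ω be the set of complex numbers at distance less than pβ from [0, 1], and let M = 2/p⁴. Every $F_\pi$ extends to a holomorphic function on Ω with $|F_\pi|\le M$. Moreover, $F_\pi(1)\ge1/4$.*

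**Proof:** The encounter ends almost surely. Consider a complete trajectory ω that makes N(ω) moves from gates. Its probability $P_\omega(s)$ is a nonnegative constant times a product of N(ω) entries of $K_s$, so it is a polynomial in s.

If s ∈ [0, 1] and |z − s| < pβ, then $|K_z(c,a)-K_s(c,a)|\le p\beta\le pK_s(c,a)$. Hence $|P_\omega(z)|\le(1+p)^{N(\omega)}P_\omega(s)$. An encounter ends before any landmark is reached, so (2) gives

$$\sum_\omega N(\omega)(1+p)^{N(\omega)}P_\omega(s)\le\sum_{j\ge1}j(1+p)^j(1-p)^{j-1}=\frac{1+p}{p^4}\le M.$$

The series of polynomials defining $F_\pi$ therefore converges uniformly on each of these discs, and its sum is bounded by M.

At s = 1, each move from a gate contributes 1/2 − 1/4 in expectation, whatever the command. There is at least one such move. ∎

**Lemma 6** *There are q, points $s_0,\dots,s_{q-1}\in[0,\eta]$ and nonzero integers $\varphi_0,\dots,\varphi_{q-1}$, depending only on α and η, such that for all π and all admissible h and k,*

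$$\frac1q\sum_i\varphi_iF_\pi(s_i)\le-3.$$

**Proof:** Let 𝓕 be the set of holomorphic functions F on Ω that are real on [0, 1] and satisfy |F| ≤ M and F(1) ≥ 1/4. This set depends only on α, and it contains every $F_\pi$. It is convex, and by Montel's theorem it is compact under locally uniform convergence.

By the identity theorem, no member of 𝓕 vanishes on all of [0, η]. The open sets {F : F(s) ≠ 0} with s ∈ [0, η] therefore cover 𝓕. Choose $s_0,\dots,s_{q-1}$ giving a finite subcover.

The image of 𝓕 under $F\mapsto(F(s_0),\dots,F(s_{q-1}))$ is a compact convex subset of $\mathbb R^q$ that misses the origin. Some linear functional is thus strictly negative on it. By compactness this remains true after a small perturbation, so we may take the coefficients to be nonzero rationals. Multiply them by a suitable positive integer. ∎

Fix these values, and put $\Phi=\max_i|\varphi_i|$.

Next choose k. Consider k independent bits, each taking either value with probability at most ρ. We require that their sum take each residue modulo q with probability within 1/(qΦM) of 1/q. This holds for large k by Fourier inversion, since $|\mathbb E\,\zeta^{\text{bit}}|$ is bounded away from 1 for each q-th root of unity ζ ≠ 1.

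Finally choose h ≥ m so that ξ ≤ 1/4 and σ(h) + ξ ≤ p/Φ.

**Lemma 7** *There is θ > 0 such that every trip satisfies $\mathbb E\,e^{\theta\Delta}\le1$, and such that (2) bounds $\mathbb E\,e^{\theta\Phi(N+1)}$ by a constant C.*

**Proof:** A trip that reaches no gate has Δ = 0. Otherwise, condition on the transcript up to the first arrival at a gate.

The trip started at a known vertex over ℓ, so all k key lamps have been written. Apply Lemma 1 to the free run. The event that this is its first arrival at a gate is determined by the transcript and the current lock lamps. Given the transcript, those lamps are independent of the key lamps. The key lamps therefore remain independent under our conditioning, and each takes either value with probability at most ρ. So each key has probability within 1/(qΦM) of 1/q.

The conditioning fixes the rule π that the robot uses in the ensuing encounter. With key i, the encounter changes the level by $\varphi_iF_\pi(s_i)$ in expectation. By Lemmas 5 and 6, its overall expected change is at most

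$$-3+q\cdot\frac{1}{q\Phi M}\cdot\Phi M=-2.$$

After the encounter, Lemma 4(b) bounds the probability of reaching another gate on this trip by p/Φ. In that event, (2) bounds the expected further change by Φ/p. Hence the conditional expectation of Δ is at most −1.

Now |Δ| ≤ ΦN, and so

$$e^{\theta\Delta}\le1+\theta\Delta+\theta^2\Phi^2N^2e^{\theta\Phi N}.$$

By (2), both claims hold for all sufficiently small θ, depending only on p and Φ. ∎

**Theorem 2** *For every α ∈ (1/2, 1) and η ∈ (0, 1) there is a trap family with maximum degree three and bounded r, in which every movement probability is within η of its value under the uniform movement function with parameter α.*

**Proof:** Delete the negative levels, and use $K^\circ$ at the gates that lose an edge. These gates have level less than Φ. The proof of (2) is unaffected.

Couple a trip with the same strategy's trip in the original graph until it reaches one of these gates. If it never does, H′ is the same in both graphs. If it does, then H′ ≤ Φ(N + 1). In both cases H* ≤ H + ΦN. Lemma 7 now gives the hypotheses of Lemma 2.

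Delete the levels L + Φ and higher in the same way, which changes nothing below level L. Keep the component of a landmark A at level 0. It contains every remaining level divisible by $|\varphi_0|$. So it has Θ(L) vertices, and it contains a level in [L, L + Φ), from which we choose B and B′. The parameter r is at most the diameter of the base tree. ∎

Since the reliability here is at least α − η, it can be made as close to 1 as we please.

### 3.4 Consequences for Learning

**Corollary 1** *For every α < 1, learning global connectivity with probability 2/3 requires $e^{\Omega(n)}$ moves on some graphs of bounded degree with r = 1 and reliability at least α. The same holds with degree three and bounded r. This is so even with reverse movement certainty and perfect guesses, and with no limit on the lengths of the paths returned.*

**Proof:** Take a member of a trap family, and a second copy in which the names B and B′ are exchanged. A learner starting at A has the same experience in both until it visits one of these two vertices. A given label sequence leads from A to the vertex named B in at most one copy. So in one of the copies, a learner making at most $e^{\kappa n}$ moves succeeds with probability at most $(1+e^{-\kappa n})/2$. ∎

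In each construction, one of d and r grows as α approaches 1. This is unavoidable.

**Theorem 3** *For every d and r there is α < 1 with the following property. Under any unknown movement function of reliability at least α, a robot given n can learn global connectivity with probability 1 − δ, in time polynomial in n and 1/δ. It needs neither entry labels nor guesses, and its paths are at most 2r + 1 times as long as the shortest.*

**Proof:** Put $Q=2r+1+r(2d)^r$, and choose α so that (1 − α)(2r + 1)(Q + 1) ≤ 1/4. Let G′ be the graph on the landmarks in which two are adjacent if their distance in G is at most 2r + 1. Replacing each vertex of a path by a nearest landmark shows that distances in G′ are at most the corresponding distances in G. It suffices to learn G′, with a path for each edge.

Number the labels at each vertex in a fixed order. A *trial* starts at a landmark and attempts to follow a word of at most 2r + 1 such numbers, stopping if a number is unavailable. The robot records the landmark, if any, at which it completes the word. It then issues random commands until it is at a landmark, which is also how it finds its first landmark. The record is correct with probability at least 3/4. The expected length of a trial is at most Q, even given that an error occurred while following the word.

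Call a landmark *surveyed* once every word has been tried from it Θ(log(n/δ)) times. Majority votes then give the correct outcomes for all words at all surveyed landmarks, except with probability δ/2. At an unsurveyed landmark, the robot performs the next survey trial. At a surveyed landmark, it tries a word that, according to the votes, leads one step closer in G′ to the nearest unsurveyed landmark. It halts when there is none.

Consider the run in which every vote is replaced by the correct outcome. A trial of the second kind lowers the G′-distance to the unsurveyed set by one if no error occurs. Otherwise it raises that distance by at most the length of the trial. The expected change is therefore at most

$$-1+(1-\alpha)(2r+1)(Q+1)\le-\tfrac34.$$

So O(n) trials separate consecutive survey trials in expectation, and the expected number of moves is O(n² log(n/δ)). Cutting the run off after 2/δ times this bound completes the proof. ∎

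Let α*(d, r) be the infimum of the reliabilities that permit polynomial-time learning on all graphs of degree at most d in which every vertex is within distance r of a landmark.

**Corollary 2** *We have α\*(d, r) < 1 for all d and r, but*

$$\lim_{d\to\infty}\alpha^*(d,1)=\lim_{r\to\infty}\alpha^*(3,r)=1.$$

## 4 Discussion

Corollary 1 shows that the main theorem of Basye and Dean needs a hypothesis on where errors lead. Their random-walk step is valid if each matrix $K_v$ is doubly stochastic, as in their grid example, since uniformly random commands then produce a simple random walk. Such a hypothesis cannot be replaced by a larger constant in the condition α > 1/2. By Theorem 2, it also cannot be weakened to hold only within a fixed tolerance.

The exponential order of our bounds is the worst possible. Random commands follow any given edge with probability at least α/d, so they reach any vertex in at most $n(d/\alpha)^n$ expected moves. The constants in our constructions are very large, and those of Lemma 6 come from compactness. We have not determined the rates in Corollary 2.

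The two trap families make slightly different use of the model. In Theorem 1 only the directions of the errors are biased. In Theorem 2 the probability of success also varies, by at most η. We do not know whether degree three suffices when that probability must be exactly α at every vertex with a choice of edges. Our lower bounds also make no claim about planar graphs, which are the natural setting for a robot on a surface.

## 5 Related Work

The model, the parameter r and reverse movement certainty come from Basye and Dean [1989]. The framework is developed further by Basye, Dean and Vitter [1997]. The polynomial cover time of the simple random walk, which is O(n²) for bounded degree, is due to Aleliunas *et al.* [1979]. Dean *et al.* [1995] study the complementary setting of noisy observations and deterministic movement. We know of no earlier superpolynomial lower bound for a robot with reverse movement certainty when d and r are fixed.

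Feige *et al.* [1994] use backtracking to overcome a constant error rate in a search tree. Their searcher has unreliable tests but knows its position. Controlled random walks, introduced by Azar *et al.* [1996], also assume a known position. There, Bukh and Dubroff [2026] show that control of a small constant fraction of the steps suffices to cover a bounded-degree graph in $n^{1+o(1)}$ steps. Our robot controls almost every step, and fails because it does not know where it is.

Martinsson and Uitto [2019] ask the question closest to ours. They consider a fixed sequence of instructions on the infinite square grid, subject to uniform errors. They show that the possibility of a finite expected hitting time has a threshold in the error rate strictly between 0 and 1. Our results show that polynomial-time navigation in general graphs with biased errors has no such threshold, even for adaptive strategies.

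Several of our tools have familiar sources. Lamp graphs are an edge version of the lamplighter construction, in which return probabilities decay with the number of sites visited [Kaimanovich and Vershik, 1983]. We arrange the labels so that this decay holds for every strategy. The passage from exponential tails to analyticity in Lemma 5 is the argument that Nacu and Peres [2005] use for simulating one coin with another. Obtaining a hard distribution by duality, as in Lemma 6, resembles the moment-matching method of Lepski *et al.* [1999]. The division into surveyed and unsurveyed landmarks in Theorem 3 follows the known-state method of Kearns and Singh [2002].

## References

R. Aleliunas, R. Karp, R. Lipton, L. Lovász and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.

Y. Azar, A. Broder, A. Karlin, N. Linial and S. Phillips. Biased random walks. *Combinatorica* 16, 1996.

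K. Basye and T. Dean. Map learning with indistinguishable locations. *UAI*, 1989. arXiv:1304.1492.

K. Basye, T. Dean and J. S. Vitter. Coping with uncertainty in map learning. *Machine Learning* 29, 1997. Preliminary version in *IJCAI*, 1989.

B. Bukh and Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712, 2026.

T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning* 18, 1995.

U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing* 23, 1994.

V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability* 11, 1983.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 1999.

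A. Martinsson and J. Uitto. Navigating an infinite space with unreliable movements. arXiv:1907.05935, 2019.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability* 15, 2005.
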